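# Self-Consistency Requires Exponentially Many Grades in Neutral Separable Rating Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study methods that rate $n$ alternatives on a finite scale from the wins and losses in incomplete paired comparisons. Each pair is compared at most $m$ times, and each alternative at most $d$ times. The methods are assumed to be neutral and separable, that is, to ignore names and to rate unconnected groups independently. For $d\ge3$ and $n\ge20$, every such method obeying the Self-Consistency axiom of Chebotarev and Shamis needs at least $(1+\min\{m,d\})^{cn}$ grades, where $c>0$ is an absolute constant. A discrete least squares method obeys even Self-Consistent Monotonicity with at most $(3d+1)^{2n}$ grades. Thus the least number of grades is $d^{\Theta(n)}$ when $m\ge d\ge3$. For $d\le2$, Self-Consistency can be attained with polynomially many grades.

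**Keywords:** Aggregation of preferences, paired comparisons, Self-Consistency, discrete optimization, rating scale

## 1. Introduction

We consider the aggregation of incomplete preferences under the axioms of *Self-Consistency* and *Self-Consistent Monotonicity* (SCM). Chebotarev and Shamis (1997, 2006) introduced these axioms and tested a list of discrete optimization methods against them. All of these methods violate SCM, whereas the generalized row sum method with a small positive parameter satisfies it. In particular, their $\beta$-Least-Squares method, which places the alternatives on the $2n-1$ possible values of the Copeland index, ties two alternatives that Self-Consistency separates. They attributed this failure to discreteness and suggested passing to real parameters.

Between the Copeland index and the real line lie all the finite scales. One could hope that a moderately fine scale, together with a better objective function, would remove the unwanted ties. We show that for methods that are neutral and rate unconnected groups independently, the scale must be exponentially fine, however the ratings are computed.

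Later work has concentrated on the form of self-consistent methods and on their compatibility with other axioms. Chebotarev and Shamis (1998, 1999) connected the two axioms with monotone systems of equations. González-Díaz, Hendrickx and Lohmann (2014) compared the standard methods axiomatically. Csató (2019a, 2019b) proved that Self-Consistency conflicts with independence of irrelevant matches and with order preservation. We know of no earlier lower bound on the scale required by this whole class of methods.

## 2. An example and the plan of the paper

Let $X_1,\dots,X_q$ form a chain in which only neighbors have been compared, once each. There are $2^{q-1}$ possible lists of outcomes. Put two chains with different lists side by side, and suppose that their first alternatives receive the same grade.

If the first outcomes coincide, then the second alternatives also have equal grades. Otherwise one copy of $X_1$ would have achieved the same result against a stronger opponent. The equality spreads in this way up to the first comparison in which the lists differ. There we find two equally graded alternatives with identical results, except that one has an additional win and the other an additional loss. SCM forbids this.

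Hence a method that obeys SCM, ignores names, and rates each chain on its own needs $2^{q-1}$ grades for $X_1$ alone.

The argument fails for Self-Consistency, which does not say that a win over a weak opponent is better than a loss to a strong one. In fact, on chains and on all other forests, least squares gives self-consistent integer ratings between $0$ and $n-1$. A lower bound for the weaker axiom has to exploit cycles.

In the rest of the paper we:

- define the classes of methods under study (Section 4);
- prove the exponential lower bound for Self-Consistency (Section 5);
- obtain strongly connected counterexamples for two classes of methods (Section 6);
- give an upper bound by means of a discrete optimization method (Section 7);
- show that neutrality, separability and $d\ge3$ are all needed (Section 8).

The proofs are collected in the Appendix.

## 3. Notation

An *array of paired comparisons* is represented by a directed multigraph without loops on the set of alternatives. Each comparison won by $X$ against $Y$ gives an arc $X\to Y$. Let $\mathcal A(n,m,d)$ be the set of arrays on $X_1,\dots,X_n$ in which every pair is compared at most $m$ times and every alternative takes part in at most $d$ comparisons. Here $m$ can be read as the number of individuals. *Components* are taken without regard to the directions of the arcs. An array is *indivisible* if it is strongly connected.

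A *rating* $x$ assigns a real number to every alternative. The *record* of $X$ is the multiset that contains one pair $(r,x(Y))$ for each comparison of $X$. Here $Y$ is the opponent, $r=1$ for a win, and $r=-1$ for a loss.

One record is *not weaker* than another if their elements can be matched one-to-one so that each pair of the first is at least its partner in both coordinates. It is *stronger* if, in addition, one of these inequalities is strict. In these terms, the two axioms read as follows.

**Self-Consistency.** If the record of $X$ is not weaker than that of $Y$, then $x(X)\ge x(Y)$. If it is stronger, then $x(X)>x(Y)$.

**Self-Consistent Monotonicity.** Delete any number of wins from the record of $X$ and any number of losses from the record of $Y$. If the first remainder is not weaker than the second, then $x(X)\ge x(Y)$. The inequality is strict if, moreover, the first remainder is stronger or something has been deleted.

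*Remark.* Our wins and losses are the maximal wins and losses of Chebotarev and Shamis (2006), which their model always admits. So the lower bounds below remain valid when draws or weighted outcomes are allowed as well. They also cover methods that distinguish between individuals: it suffices to fix who made each comparison in each test array.

## 4. Rating methods with a finite scale

A *scale* is a finite set $S$ of real numbers, called *grades*. A *rating method* assigns to every array a nonempty set of *optimal* ratings with values in $S$. It satisfies an axiom if all its optimal ratings do.

A method is *neutral* if it commutes with renaming the alternatives. It is *separable* if every connected array has its own set of optimal ratings, and the optimal ratings of any array are exactly the combinations of those of its components. Both the scale and the method may depend on $n$, $m$ and $d$.

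The main examples are the *additive methods*:

$$
\text{minimize}\quad \sum_{X\to Y}\varphi\big(x(X),x(Y)\big)+\sum_X\psi\big(x(X)\big)\quad\text{over } x\in S^n, \tag{1}
$$

where $\varphi$ and $\psi$ are arbitrary real functions. They are neutral and separable. So are the *implicit methods*, whose optimal ratings are all solutions in $S^n$ of a system

$$
\Phi\big(x(X),\ \text{record of }X\big)=0\quad\text{for all }X, \tag{2}
$$

provided that solutions exist. This is the form of equations used by Chebotarev and Shamis (1999), but we put no monotonicity condition on $\Phi$. Further examples arise by rounding any bounded real-valued method that is neutral and separable.

*Remark.* The quadratic assignment, Kemeny and $\beta$-Least-Squares problems of Chebotarev and Shamis (2006) take the form (1) once the Copeland indices are replaced by freely chosen grades. In the original problems, the indices of all components must come from one weak order. This couples the components, so our lower bounds concern the versions with free grades.

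Denote by $g(n,m,d)$ the least number of grades of a neutral separable method that satisfies Self-Consistency on $\mathcal A(n,m,d)$. Let $g^*(n,m,d)$ be the corresponding number for SCM. Clearly, $g\le g^*$.

## 5. Neutral separable methods need exponentially many grades

**Theorem 1** (Lower bound for Self-Consistency): *There is an absolute constant $c>0$ such that for all $n\ge20$, $m\ge1$ and $d\ge3$,*

$$
g(n,m,d)\ \ge\ \big(1+\min\{m,d\}\big)^{cn}.
$$

The bound is exponential even for one individual and three comparisons per alternative. It is an asymptotic statement: the proof gives $c=10^{-10}$, and $c=10^{-3}$ when $\min\{m,d\}\ge10^5$.

The proof uses long and narrow arrays. Once the comparisons are known, six ratings at either end determine all the others. The task is to show that these ratings also carry much information about the comparisons themselves.

The difficulty is that an improvement in the results of an alternative can usually be offset by lowering the rating of its next opponent. This is impossible when the rating of that opponent stays between the ratings of two earlier ones. We arrange the alternatives so that, whatever the ratings are, such an intermediate position occurs in every block when the array is read in at least one of the two directions.

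The propagation of equalities is the zero forcing rule (AIM Minimum Rank – Special Graphs Work Group (2008)). The information inequalities we use are standard (Cover and Thomas (2006)).

## 6. Additive and implicit methods fail on indivisible arrays

The counterexamples behind Theorem 1 are disconnected, whereas many methods are intended for indivisible arrays only. For methods (1) and (2), this restriction does not help.

**Theorem 2** (An unjustified tie in an indivisible array): *There is an absolute constant $K$ with the following property. Fix a scale with $L$ grades and an additive or implicit method on it, with the same functions for all numbers of alternatives. In the implicit case, assume that (2) is solvable for all indivisible arrays with $m=1$ and $d=3$. Then for some $n\le K(1+\ln L)$, there is an indivisible array in $\mathcal A(n,1,3)$ with an optimal rating that ties two alternatives, although the record of one is stronger than that of the other.*

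Thus every such method exhibits the defect found by Chebotarev and Shamis for $\beta$-Least-Squares. The proof splices two arrays at a place where their ratings agree. This device is familiar from lower bounds for locally checkable proofs (Göös and Suomela (2016)).

## 7. A discrete optimization method that obeys SCM

**Theorem 3** (Upper bound): *Let $S$ consist of all fractions $p/q$ with integer $p,q$ such that $1\le q\le(3d+1)^n$ and $|p|<q/2$. Then the additive method*

$$
\text{minimize}\quad\sum_{X\to Y}\big(1-x(X)+x(Y)\big)^2+(2d+1)\sum_X x(X)^2\quad\text{over }x\in S^n \tag{3}
$$

*has a unique solution for each array in $\mathcal A(n,m,d)$ and satisfies SCM there. Consequently, $g^*(n,m,d)\le(3d+1)^{2n}$.*

This is the easy direction. Up to a positive factor, the solution of (3) is the vector of generalized row sums (Chebotarev (1994)) with $\varepsilon=1/(2d+1)$, and the scale is chosen to contain it. The verification of SCM follows Theorem 8 of Chebotarev and Shamis (2006). Theorems 1 and 3 together give the following.

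**Corollary 1:** *For $n\ge20$, both $\ln g(n,m,d)$ and $\ln g^*(n,m,d)$ are of order*

- *$n\ln d$, if $m\ge d\ge3$;*
- *$n$, if $d\ge3$ is fixed and $m$ is arbitrary;*
- *$n\ln m$, if $m\ge n$ and $d=m(n-1)$, that is, if $d$ imposes no restriction.*

In these ranges, no neutral separable self-consistent method can save more than a constant factor in the number of digits per rating, as compared with the exact solution of (3).

## 8. Can the assumptions be dropped?

**Theorem 4:** *The following statements hold on $\mathcal A(n,m,d)$, $n\ge2$.*

*(a) Some neutral method with $n$ grades satisfies SCM.*

*(b) Some separable method with $n^2+1$ grades satisfies Self-Consistency.*

*(c) If $d\le2$, then $g(n,m,d)\le n^3+1$. However, $g^*(n,m,2)\ge2^{\lfloor n/2\rfloor-1}$.*

Thus Theorem 1 needs both separability and neutrality, and $d=3$ is the exact point at which Self-Consistency begins to require an exponential scale. SCM requires one already at $d=2$.

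The strict part of the axiom is needed too. The number of wins minus the number of losses takes $2d+1$ values. It meets all demands of Self-Consistency except that equal results against stronger opponents be rated strictly higher (compare weak self-consistency in Csató (2019a)).

## 9. Conclusion

For neutral separable methods, Self-Consistency is compatible with a finite scale of exponential size (Theorem 3). A subexponential scale is impossible as soon as an alternative may have three comparisons (Theorem 1). For additive and implicit methods, the failure occurs even on indivisible arrays (Theorem 2).

The order of $\ln g$ remains open when the alternatives have many opponents but few repeated comparisons. For $m=1$ and $d=n-1$, our bounds place it between $n$ and $n\ln n$.

## Appendix: Proofs

**The test arrays.** Fix $k\ge1$. There are $8k+2$ alternatives: $O$, $O'$, and $k$ *blocks*, each consisting of $H,A,B,C,P,Q,P',Q'$. A subscript indicates the block when necessary. Four tracks pass through the blocks $1,\dots,k$ from left to right (Figure A1).

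```
track 1:   ... --- H ------------------ ...
track 2:   ... --- A ---------- Q' ---- ...
track 3:   ... --- P ---- B --- P' ---- ...
track 4:   ... --- Q ---------- C ----- ...
```

Figure A1. One block.

We call $H,A,P,Q$ the *entries* of the block and $H,Q',P',C$ its *exits*. On each track, the exit of block $t$ is linked to the entry of block $t+1$. The additional links

$$
H_1-O-O'-A_1,\qquad P_1-Q_1,\qquad Q'_k-P'_k,\qquad C_k-H_k
$$

close the tracks into one cycle through all the alternatives. Make it a directed cycle containing the arc $O\to O'$. Its arcs belong to every test array, so all test arrays are indivisible.

The remaining arcs come from *switches*. A switch is a quadruple $(V,Z,U,W)$ of alternatives in one block, taken from the following table.

| Type | $V$ | $Z$ | $\{U,W\}$ |
|---|---|---|---|
| left | $P$ | $B$ | $\{H,A\}$ |
| left | $Q$ | $C$ | $\{H,A\}$ or $\{H,B\}$ |
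| right | $P'$ | $B$ | $\{H,C\}$ |
| right | $Q'$ | $A$ | $\{H,C\}$ or $\{H,B\}$ |

Each pair $\{U,W\}$ is used in both orders, so a block has six left and six right switches. *Setting* a switch to $(\alpha,\beta)$ means adding $\alpha$ arcs $U\to V$ and $\beta$ arcs $V\to W$. No such arc joins two neighbors on the cycle. In particular, $V$ and $Z$ are always compared exactly once.

A *letter* is a choice of settings for the twelve switches. Given an alphabet $\Sigma$ of letters, each word $\omega=(\omega_1,\dots,\omega_k)\in\Sigma^k$ defines a test array $R(\omega)$.

A switch is *tight* under a rating $x$ if $x(U)\le x(Z)\le x(W)$.

**Lemma 1:** *Under any rating, every block has a tight switch.*

**Proof of Lemma 1:** Two of the numbers $x(A),x(B),x(C)$ lie weakly on the same side of $x(H)$. Hence there are distinct $Z,Y\in\{A,B,C\}$ such that $x(Z)$ lies weakly between $x(H)$ and $x(Y)$. For each of the six choices of $(Z,Y)$, the table has a switch with this $Z$ and with $\{U,W\}=\{H,Y\}$ in either order. ∎

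**Clashes and histories.** Suppose that each $R(\omega)$, $\omega\in\Sigma^k$, is given an arbitrary rating $x^\omega$ with values in a scale $S$ of $L$ grades. Two words $\omega,\omega'$ *clash* if there is an alternative $V\notin\{O,O'\}$ such that

- $x^\omega$ and $x^{\omega'}$ agree at $O$, $O'$ and $V$;
- the record of $V$ in one of the two rated arrays is stronger than its record in the other.

*In Lemmas 2–5 we assume that no two words clash.*

The *left seed* of $\omega$ is the list of values of $x^\omega$ at $O$, $O'$ and the entries of block 1. The *right seed* lists its values at $O$, $O'$ and the exits of block $k$. Each seed takes at most $L^6$ values.

The *left history at $t$* consists of the left seed and $\omega_1,\dots,\omega_{t-1}$. The *right history at $t$* consists of the right seed and $\omega_{t+1},\dots,\omega_k$.

**Lemma 2** (Propagation of equalities): *Let two words have the same left history at $t$. Then their ratings agree on blocks $1,\dots,t-1$ and at the entries of block $t$. If their $t$th letters agree on the switches with $V=P$, the ratings also agree at $B_t$. If these letters agree on all left switches, the ratings also agree at $C_t$.*

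**Proof of Lemma 2:** Suppose that an alternative other than $O,O'$ has the same comparisons and the same rating for both words. Suppose also that the ratings agree at all its opponents except possibly one. Then they agree at that opponent too, since otherwise the words would clash. We say that the alternative *forces* this opponent.

We use induction on $t$. For $t=1$, the first assertion holds because the seeds are equal. Suppose it holds for $t$. Then the ratings agree at the *outer neighbor* of each entry of block $t$. By this we mean the preceding exit if $t>1$, and the neighbor along the additional link (one of $O,O',Q_1,P_1$) if $t=1$. In block $t$, proceed as follows.

1. $P$ forces $B$. Its other possible opponents are its outer neighbor, $H$ and $A$.
2. $Q$ forces $C$. Its other possible opponents are its outer neighbor, $H$, $A$ and $B$.
3. $A$ forces $Q'$. Its other possible opponents are its outer neighbor, $P$ and $Q$.
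4. $B$ forces $P'$. Its other possible opponents are $P$, $Q$ and $Q'$.

Step 1 requires equal settings only for the switches with $V=P$. Steps 1 and 2 require them only for the left switches. This proves the last two assertions.

If the $t$th letters coincide, all four steps apply, and the ratings agree on the whole block. For $t<k$, each exit then forces the next entry on its track. This completes the induction. ∎

**Lemma 3** (Turning a switch): *Let $\omega$ and $\omega'$ have the same left history at $t$. Let their $t$th letters differ only at one left switch $(V,Z,U,W)$, which is set to $(\alpha,\beta)$ in $\omega$ and to $(\alpha-j,\beta+j)$ in $\omega'$, where $j\ge1$. Then the two ratings have common values $u$ at $U$ and $w$ at $W$. Moreover,*

$$
u\le w\ \text{ and }\ x^\omega(Z)\le w\quad\text{imply}\quad x^{\omega'}(Z)<u.
$$

**Proof of Lemma 3:** By Lemma 2, the ratings agree at $V$ and at all its possible opponents other than $Z$, including $U$ and $W$. When $V=Q$, we use here that the switches with $V=P$ are unchanged.

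Put $z=x^\omega(Z)$ and $z'=x^{\omega'}(Z)$, and let $r$ be the outcome of $V$ against $Z$. Apart from a common part, the records of $V$ consist of

$$
(r,z)\ \text{ and } j \text{ copies of }(-1,u)\quad\text{for }\omega,
$$

$$
(r,z')\ \text{ and } j \text{ copies of }(1,w)\quad\text{for }\omega'.
$$

Assume that $u\le w$, $z\le w$ and $z'\ge u$. Match one copy of $(1,w)$ with $(r,z)$, and match $(r,z')$ with one copy of $(-1,u)$. Match the remaining copies of $(1,w)$ with the remaining copies of $(-1,u)$. This shows that the second record is not weaker than the first. It contains more wins, so it is stronger. Thus the words clash, a contradiction. ∎

Lemmas 2 and 3 have mirror versions for right histories and right switches. They are obtained by reversing the order of the blocks and exchanging $A\leftrightarrow C$, $P\leftrightarrow P'$, $Q\leftrightarrow Q'$. The proofs are the same. Indeed, the additional links at block $k$ join its exits to each other, so the ratings of the outer neighbors belong to the right seed.

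**Lemma 4** (Repeated comparisons): *Let $\ell\ge6$, and let $\Sigma$ consist of the $\ell^{12}$ letters with $\alpha+\beta=\ell-1$ at every switch. Then*

$$
2L^6\ge(\ell/24)^{k/2}.
$$

**Proof of Lemma 4:** Fix $t$, a left history at $t$, and a left switch $\sigma$ of block $t$. Consider the $t$th letters of the words that have this history and for which $\sigma$ is tight. By Lemma 3, no two of these letters differ only at $\sigma$. Hence there are at most $\ell^{11}$ of them. So for a given left history, at most $6\ell^{11}$ letters can occur together with a tight left switch in block $t$.

Now fix a left seed and a set $J$ of at least $k/2$ blocks. We count the words that have this seed and a tight left switch in every block of $J$. Choose the letters from left to right. The seed and the letters already chosen determine the current history. Therefore the number of such words is at most

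$$
(6\ell^{11})^{|J|}\,(\ell^{12})^{k-|J|}\le\ell^{12k}(6/\ell)^{k/2}.
$$

The same bound holds for right seeds and right switches.

By Lemma 1, every word has tight switches of one and the same type in at least $k/2$ blocks. Summing over the type, the seed and $J$, we get

$$
\ell^{12k}\le2\cdot L^6\cdot2^k\cdot\ell^{12k}(6/\ell)^{k/2},
$$

which is the required inequality. ∎

For the case of three comparisons, we use an alphabet $\Sigma_0$ of 25 letters. The letter $0$ sets every switch to $(0,0)$. For each switch $\sigma$, the letters $\sigma^-$ and $\sigma^+$ set $\sigma$ to $(1,0)$ and $(0,1)$, respectively, and all other switches to $(0,0)$. Each block then adds at most one arc to the cycle, so the test arrays have $m=1$ and $d=3$.

**Lemma 5** (Three comparisons per alternative): *If $\Sigma=\Sigma_0$, then $\ln L\ge k/(2\cdot10^7)$.*

**Proof of Lemma 5:** Let $\omega$ be uniformly distributed on $\Sigma_0^k$.

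(A) *Choice of a block.* Let $s$ be the left seed and $h_t$ the left history at $t$. Write $I$ for mutual information with natural logarithms. The letters are independent, so the chain rule gives

$$
\sum_{t=1}^k I(\omega_t;h_t)=\sum_{t=1}^k I(\omega_t;s\mid\omega_1,\dots,\omega_{t-1})=I(\omega;s)\le6\ln L.
$$

The same holds for right histories. Hence we can fix $t$ such that the mutual information between $\omega_t$ and each of its two histories is at most $(12\ln L)/k$.

Put $\eta=\sqrt{(6\ln L)/k}$. By Pinsker's inequality, the probabilities of an event under a joint distribution and under the product of its marginals differ by at most $\sqrt{I/2}$. Thus for every set $\Lambda$ of left histories and every letter $a$,

$$
\Big|\Pr(h_t\in\Lambda,\ \omega_t=a)-\tfrac1{25}\Pr(h_t\in\Lambda)\Big|\le\eta, \tag{A1}
$$

and likewise for right histories.

(B) *Changing a letter.* Let $y^\omega\in S^4$ list the values of $x^\omega$ at $H_t,A_t,B_t,C_t$. For $E\subseteq S^4$, put

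$$
p_a(E)=\Pr(y^\omega\in E,\ \omega_t=a).
$$

Suppose that letters $a,b$ and sets $E,F\subseteq S^4$ have the following property: whenever $\omega$ and $\omega'$ share the left history at $t$, $\omega_t=a$, $\omega'_t=b$ and $y^\omega\in E$, we have $y^{\omega'}\in F$. Then

$$
p_a(E)\le p_b(F)+2\eta. \tag{A2}
$$

Indeed, let $\Lambda$ be the set of left histories of the words with $\omega_t=a$ and $y^\omega\in E$. Applying (A1) twice, we obtain

$$
p_a(E)\le\Pr(h_t\in\Lambda,\ \omega_t=a)\le\Pr(h_t\in\Lambda,\ \omega_t=b)+2\eta\le p_b(F)+2\eta.
$$

The same argument gives (A2) if the property holds for right histories instead.

(C) *Comparison with the letter $0$.* Every letter $a$ agrees with $0$ on all left switches or on all right switches. In the first case, Lemma 2 shows that two words with the same left history and with $t$th letters $a$ and $0$ have the same $y$. In the second case, this holds for right histories. Applying (A2) in both directions, we get

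$$
|p_a(E)-p_0(E)|\le2\eta\quad\text{for all } a \text{ and } E. \tag{A3}
$$

(D) *Tight switches are rare.* Let $\sigma=(V,Z,U,W)$ be a switch of block $t$. The ratings $z,u,w$ of $Z,U,W$ are coordinates of $y$. Define disjoint subsets of $S^4$ by

$$
T_\sigma=\{u\le z\le w\},\qquad N_\sigma=\{z<u\le w\}.
$$

Lemma 3, or its mirror version, together with (A2) yields

$$
p_{\sigma^-}(T_\sigma\cup N_\sigma)\le p_{\sigma^+}(N_\sigma)+2\eta.
$$

Applying (A3) to both sides, we get $p_0(T_\sigma)+p_0(N_\sigma)\le p_0(N_\sigma)+6\eta$. Hence $p_0(T_\sigma)\le6\eta$.

By Lemma 1, the twelve sets $T_\sigma$ cover $S^4$. Therefore $1/25=p_0(S^4)\le72\eta$, that is, $\eta\ge1/1800$. It follows that

$$
\ln L\ge \frac{k}{6\cdot1800^2}\ge \frac{k}{2\cdot10^7}. \qquad ∎
$$

**Proof of Theorem 1:** Take a neutral separable method with $L$ grades that satisfies Self-Consistency on $\mathcal A(n,m,d)$. Put $k=\lfloor(n-4)/16\rfloor$. Then $k\ge1$ and $n\le16k+19\le35k$.

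Let $\Sigma$ be any alphabet whose test arrays respect the limits $m$ and $d$. For each word $\omega$, choose an optimal rating $x^\omega$ of the connected array $R(\omega)$.

Given two words, form the array that consists of disjoint copies of $R(\omega)$ and $R(\omega')$ and of $n-16k-4$ isolated alternatives. By neutrality and separability, it has an optimal rating that restricts to $x^\omega$ and $x^{\omega'}$. If the words clashed, the two copies of $V$ would violate Self-Consistency. Hence no two words clash.

Since $d\ge3$, we may take $\Sigma=\Sigma_0$. Lemma 5 gives $\ln L\ge n/(7\cdot10^8)$, and in particular $L\ge2$. Put $\mu=\min\{m,d\}$ and consider two cases.

1. Let $\mu<10^5$. Then $\ln(1+\mu)<12$, so $\ln L\ge10^{-10}\,n\ln(1+\mu)$.

2. Let $\mu\ge10^5$. Take the alphabet of Lemma 4 with $\ell=\lfloor\mu/12\rfloor$. Every alternative has at most $2+12(\ell-1)\le\mu$ comparisons, so both limits are respected. Also, $\ell/24\ge\mu/300\ge\sqrt{1+\mu}$. Lemma 4 gives
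$$
L^7\ge2L^6\ge(1+\mu)^{k/4},
$$
whence $\ln L\ge n\ln(1+\mu)/980$. ∎

**Proof of Theorem 2:** Put $k=\lfloor2\cdot10^7\ln L\rfloor+1$ and $\Sigma=\Sigma_0$. By Lemma 5, every choice of the ratings $x^\omega$ produces a clash.

1. *Additive methods.* Let $f_\omega$ be the objective function (1) of $R(\omega)$, with the terms $\psi(x(O))$, $\psi(x(O'))$ and $\varphi(x(O),x(O'))$ taken with weight $1/2$. Choose $x^\omega$ to minimize $f_\omega$, and let $\omega,\omega'$ clash at $V$.

   Take disjoint copies of $R(\omega)$ and $R(\omega')$, and identify the two copies of $O$, of $O'$, and of the arc $O\to O'$. The new array has no repeated pairs and at most three comparisons per alternative. It is indivisible, since its alternatives are covered by two directed cycles with a common arc.

   Its objective function is $f_\omega+f_{\omega'}$. The ratings $x^\omega$ and $x^{\omega'}$ agree at $O$ and $O'$, so they combine into one rating. This rating minimizes both summands and is therefore optimal. The two copies of $V$ keep their records and their equal grades.

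2. *Implicit methods.* Choose $x^\omega$ to solve (2) for $R(\omega)$, and let $\omega,\omega'$ clash at $V$. In the disjoint union of $R(\omega)$ and $R(\omega')$, exchange the heads of the two arcs $O\to O'$. The two directed cycles merge into one, so the array becomes indivisible. It still has $m=1$ and $d=3$.

   Since the ratings agree at $O$ and at $O'$, no record changes. Hence the combined rating solves (2) and ties the two copies of $V$.

In both cases there are at most $16k+4$ alternatives, which is at most $K(1+\ln L)$ for an absolute constant $K$. ∎

**Proof of Theorem 3:** Put $\lambda=2d+1$. The function in (3) is a strictly convex quadratic. Its unique minimizer $x$ over $\mathbb R^n$ satisfies

$$
\lambda\,x(X)=\sum\big(r+x(Y)-x(X)\big)\quad\text{for all }X, \tag{A4}
$$

where the sum runs over the pairs $(r,x(Y))$ in the record of $X$. Applying (A4) at a largest and at a smallest value of $x$, we get $|x(X)|\le d/\lambda<1/2$ for all $X$. Hence every win contributes a positive term to (A4), and every loss a negative one.

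Suppose that $X$ and $X'$ satisfy the premise of SCM in favor of $X$, and that $x(X)\le x(X')$. In (A4), each matched term of $X$ is at least the corresponding term of $X'$. The unmatched terms of $X$ are positive, and those of $X'$ are negative. Therefore $\lambda x(X)\ge\lambda x(X')$, with strict inequality under the strict premise. This excludes $x(X)<x(X')$ in all cases, and $x(X)=x(X')$ in the strict case. Thus $x$ satisfies SCM.

The system (A4) can be written as $(\lambda\,\mathrm{Id}+\Delta)x=b$, where $\Delta$ is the Laplacian matrix of the comparison multigraph and $b$ is an integer vector. The matrix is integral and positive definite, with diagonal entries at most $3d+1$. By Hadamard's inequality, its determinant is at most $D=(3d+1)^n$. By Cramer's rule, $x\in S^n$. So $x$ is also the unique solution of (3).

Finally, each denominator $q$ admits at most $q$ numerators, whence $|S|\le D^2$. ∎

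**Proof of Theorem 4:** Let $x$ be the solution of (3). Both axioms depend only on the weak order induced by a rating.

(a) Replace each value of $x$ by its position, counted from below, among the distinct values of $x$. This uses the grades $1,\dots,n$ and preserves the weak order.

(b) Give every isolated alternative the grade $0$. Give any other alternative $X$ the grade $ni+j$. Here $i$ is the least index of an alternative in the component of $X$, and $j$ is the position of $x(X)$, counted from below, among the distinct values of $x$ on that component. This method is separable and uses at most $n^2+1$ grades.

Self-Consistency holds within each component, since the weak order there is that of $x$. Of two components with comparisons, one lies entirely above the other. An alternative of the lower component has lower-rated opponents, so the premise of the axiom never holds in its favor. Finally, an empty record can be matched only with an empty record, and all isolated alternatives are tied.

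(c) For $d\le2$, every component is an isolated alternative, a path or a cycle. A pair compared twice counts as a cycle of length 2. Take the least squares rating, normalized to have minimum $0$ on each component. This method is neutral and separable. The rating of each nonisolated alternative is the mean of $r+v$ over the pairs $(r,v)$ of its record, which implies Self-Consistency.

On a path, the winner of each comparison is rated exactly one unit above the loser. Along a cycle of length $q$, each successive difference of ratings equals the corresponding outcome minus the mean outcome around the cycle. It is thus a multiple of $1/q$ of absolute value at most 2. Hence every rating has the form $j/q$ with $1\le q\le n$ and $0\le j\le q^2$. There are at most $n^3+1$ such numbers.

The bound on $g^*(n,m,2)$ is the argument of Section 2 with $q=\lfloor n/2\rfloor$. ∎
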